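# The Price of Monotonic Improvement for Reward-based Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coherent risk measures of the per-step reward, such as the Mean-RMAD and the RCVaR, can be optimized by algorithms that never lower the objective. We study what this guarantee costs in finite MDPs with random rewards in $[0,1]$. Call an update *safe* if it can be carried out continuously without falling below the current value. This covers every update certified by a tight lower bound that is concave in the occupancy measure. For every law-invariant coherent measure, we show that the worst-case suboptimality of safe updates is at least the uniform distance between the measure and the largest expectile below it. Maximizing that expectile instead never loses more, and expectiles are the only such measures with no loss. The bound is exact for the RCVaR, where it equals $1$, and for the Mean-RMAD with $\lambda\le 1/2$, where it equals $\sup_{0<p<1}4\lambda^2p^2(1-p)/(1-2\lambda p)$. For both measures we also find the exact loss after a risk-neutral warm start. Finally, we construct bandits with $O(n^2)$ actions and no spurious local maximum in which exact natural policy gradient with bounded steps needs $2^{\Omega(n)}$ iterations, at constant accuracy for the RCVaR and at accuracy of order $1/n$ for the Mean-RMAD. For a reward-based expectile with finite parameter, its error after $K$ iterations is $O(1/K)$.

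**Key-words:** risk-averse reinforcement learning; coherent risk measure; monotonic improvement; lower bound; expectile

## 1. Introduction

A risk-averse agent can measure risk on its return or on the reward of a single step. The second choice, used for the variance by Bisi et al. (2020), preserves much of the machinery of risk-neutral reinforcement learning. Bonetti (2022), cited below as [B], combines it with coherence (see also Bonetti et al., 2023). That work introduces the reward-based mean-mean absolute deviation (Mean-RMAD) and the reward-based conditional value at risk (RCVaR), and gives algorithms that improve them monotonically. It closes by asking whether the algorithms reach an optimal or nearly optimal policy, and at what rate.

In the risk-neutral case, monotonic improvement costs nothing, since natural policy gradient is both monotone and globally convergent (Agarwal et al., 2021). For risk-averse objectives, local optima are known to occur. We quantify how bad they can be, and how much a better improvement bound or a different coherent measure could help.

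Our first result applies to every law-invariant coherent measure. Let $N$ be its uniform distance from the largest expectile below it, for rewards in $[0,1]$. There are two-armed bandits in which no safe update leaves a policy whose suboptimality is arbitrarily close to $N$. A policy that maximizes the expectile is always within $N$ of the optimum. In the worst case, therefore, safe optimization of the intended objective is never better than optimization of an expectile.

For the two measures of [B] we prove matching upper bounds. Every stationary policy of the Mean-RMAD is $O(\lambda^2)$-optimal, and we find the exact bound for each risk-aversion factor $\lambda\le 1/2$. At $\lambda=1/2$, where the measure is still coherent, the bound is the whole reward range. For $1/6\le\lambda\le1/2$, the Performance Difference Lemma of [B] already attains this limit.

We then show that traps are not the only obstacle. Natural policy gradient for either measure, and the exact RCVaR-TRPO of [B], can take exponential time when every local maximum is global. A reward-based expectile has neither defect.

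Section 2 fixes the notation and Section 3 gives the general lower bound. Sections 4 and 5 treat the Mean-RMAD and the RCVaR, and Section 6 treats convergence rates. Earlier work is discussed in Section 7, and the proofs are in Appendix A.

## 2. Preliminaries

**Markov Decision Processes.** An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a discount factor $\gamma\in(0,1)$ and a starting distribution $\mu$. The reward $R(s,a)$ is a random variable with finitely many values in $[0,1]$. Policies are stationary and may be randomized.

The normalized state-action occupancy measures $d_\pi$ form a convex polytope $\mathcal D$ (Puterman, 1994). We write $\nu_\pi$ for the law of $R(s,a)$ when $(s,a)\sim d_\pi$. This law is linear in $d_\pi$. A *bandit* is an MDP with one state, and there $\nu_\pi$ is the $\pi$-mixture of the laws of the arms.

All laws below are finitely supported. The point mass at $m$ is $\delta_m$, and $\mathrm{Ber}(p)$ is the Bernoulli law with mean $p$. For $X\sim\nu$ we put
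$$J(\nu)=\mathbb E X,\qquad S_\nu(y)=\mathbb E(y-X)_+ .$$
The function $S_\nu$ is convex, nondecreasing and 1-Lipschitz. For a law on $[0,1]$, $S_\nu(0)=0$ and $S_\nu(1)=1-J(\nu)$.

**Risk-Measures.** A *coherent measure* $\eta$ is a concave, monotone, translation equivariant and positively homogeneous functional (Artzner et al., 1999) on the bounded random variables of an atomless space. We always assume that it is law invariant. It is then monotone in the concave order (Bäuerle and Müller, 2006; Delbaen et al., 2016, Section 2.1), which we use in the form
$$\eta(\mathbb E[X\mid\mathcal G])\ge\eta(X)\quad\text{for every }\sigma\text{-algebra }\mathcal G. \tag{1}$$
The reward-based objective is $\eta_\pi=\eta(\nu_\pi)$, which we also regard as a function on $\mathcal D$. The *gap* of $\pi$ is $\sup_{\pi'}\eta_{\pi'}-\eta_\pi$.

Throughout, $0<\lambda\le1/2$, $c=2\lambda$ and $0<\alpha<1$. The Mean-RMAD and the RCVaR are
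$$\eta^\lambda(\nu)=J(\nu)-\lambda\,\mathbb E|X-J(\nu)|=J(\nu)-c\,S_\nu(J(\nu)),$$
$$\eta^\alpha(\nu)=\max_\rho g_\nu(\rho),\qquad g_\nu(\rho)=\rho-S_\nu(\rho)/\alpha .$$

**Expectiles.** For $1\le\kappa<\infty$, let $u_\kappa(x)=\min\{x,\kappa x\}$. The expectile $e_\kappa(X)$ is the unique $y$ with $\mathbb E\,u_\kappa(X-y)=0$ (Newey and Powell, 1987). Thus $e_1$ is the mean. We also count $e_\infty(X)=\operatorname{ess\,inf}X$ as an expectile.

Expectiles are coherent (Bellini et al., 2014), and they are continuous and nonincreasing in $\kappa$. The defining equation is linear in the law, so the expectile of a mixture of two laws is at least the smaller of their expectiles. The same holds for $e_\infty$. For $0<p<1$,
$$\varphi_\kappa(p):=e_\kappa(\mathrm{Ber}(p))=\frac{p}{p+\kappa(1-p)} .$$

**Performance Difference Lemmas.** Let $\nu$ and $\nu'$ be the reward laws of the current and the next policy. Put $J=J(\nu)$, $\Delta=J(\nu')-J$ and
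$$L_q=(1-cq)\Delta-c\,\big(S_{\nu'}(J)-S_\nu(J)\big),\qquad 0\le q\le1. \tag{2}$$
Let $\rho$ maximize $g_\nu$. When expected advantages are rewritten as differences of expected rewards, Lemmas 4.1 and 5.1 of [B] read
$$\eta^\lambda(\nu')\ge\eta^\lambda(\nu)+\min\{L_0,L_1\},\qquad \eta^\alpha(\nu')\ge g_{\nu'}(\rho). \tag{3}$$

## 3. Safe Improvement of Coherent Reward-based Objectives

### 3.1. Safe Steps and Their Price

An algorithm that computes an optimal policy offline and jumps to it is trivially monotone. The following definition captures the algorithms whose monotonicity comes from an improvement bound or from continuous ascent.

**Definition 3.1 (Safe Step).** *A step from $\pi$ to $\pi'$ is* safe *if $d_\pi$ and $d_{\pi'}$ are joined by a continuous curve in $\mathcal D$ on which $\eta\ge\eta_\pi$.*

**Proposition 3.1 (Certified Steps Are Safe).** *Let $\ell:\mathcal D\to\mathbb R$ be concave, with $\ell\le\eta$ and $\ell(d_{\pi'})\ge\ell(d_\pi)=\eta_\pi$. Then the step from $\pi$ to $\pi'$ is safe. In particular, the exact versions of RMAD-TRPO, RCVaR-BCCA and RCVaR-TRPO [B, Algorithms 1–3] take only safe steps.*

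**Definition 3.2 (Price and Drop).**

- *$\mathrm{Price}(\eta)$ is the supremum, over all MDPs and initial policies, of the infimum of the gaps reachable by finitely many safe steps.*
- *$\mathrm{Price}_0(\eta)$ is the same quantity when the initial policy maximizes the expected return.*
- *$\mathrm{Drop}(\eta)$ is the least $\zeta\ge0$ such that, in every MDP, any $d_\pi$ and $d_{\pi'}$ with $\eta_{\pi'}\ge\eta_\pi$ are joined by a curve on which $\eta\ge\eta_\pi-\zeta$.*

A lower bound on the price holds even for a safe algorithm that knows the model and has unlimited computation. The drop measures how much monotonicity must be given up to escape every trap.

### 3.2. A Motivating Example

A trader can stay flat and receive $1/4$, or trade and receive $\mathrm{Ber}(3/4)$. If it trades with probability $t$, then for $\lambda=\alpha=1/2$ we have
$$\eta^\lambda=\frac14-\frac t{16}+\frac{3t^2}{8},\qquad \eta^\alpha=\max\Big\{\frac14-\frac t8,\ t-\frac12\Big\}.$$
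Under both measures, always trading is worth at least twice as much as staying flat. Yet trading occasionally is worse than never trading, so no safe step leaves $t=0$. The next theorem shows that every coherent measure other than an expectile has a trap of this form.

### 3.3. A Lower Bound for Every Coherent Measure

Let $\kappa(\eta)$ be the least $\kappa\in[1,\infty]$ such that $e_\kappa\le\eta$ on all finitely supported laws. It exists because $e_\infty\le\eta$ and $e_\kappa$ is continuous in $\kappa$. Define
$$N(\eta)=\sup_{\nu\text{ on }[0,1]}\big(\eta(\nu)-e_{\kappa(\eta)}(\nu)\big).$$

**Theorem 3.1 (Price of Monotonic Improvement).** *Let $\eta$ be a law-invariant coherent measure and let $\kappa=\kappa(\eta)$.*

1. *We have*
$$\mathrm{Price}(\eta)\ \ge\ N(\eta)=\sup_{0<p<1}\big(\eta(\mathrm{Ber}(p))-\varphi_\kappa(p)\big).$$
*Bandits with one constant arm and one Bernoulli arm suffice for the inequality.*
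2. *In every MDP, a policy that is $\varepsilon$-optimal for the reward-based expectile $e_\kappa$ has gap at most $N(\eta)+\varepsilon$ for $\eta$.*
3. *Each of the conditions $\mathrm{Price}(\eta)=0$ and $\mathrm{Price}_0(\eta)=0$ holds if and only if $\eta$ coincides with an expectile on finitely supported laws.*

The inequality in part 1 is an equality for both measures of [B]. Table 1 collects the exact values, in terms of
$$\Gamma(x)=\sup_{0<p<1}\frac{x^2p^2(1-p)}{1-xp},\qquad -1\le x\le1 .$$

| Risk measure | $\kappa(\eta)$ | $\mathrm{Price}=N$ | $\mathrm{Price}_0$ | $\mathrm{Drop}$ |
|---|---|---|---|---|
| Mean-RMAD | $1/(1-2\lambda)$ | $\Gamma(2\lambda)$ | $\Gamma(-2\lambda)$ | $4\lambda^2/27$ |
| RCVaR | $\infty$ | $1$ | $1-\alpha$ | $(1-\alpha)/(1+\sqrt{1-\alpha})^2$ |
| Expectile $e_\kappa$ | $\kappa$ | $0$ | $0$ | $0$ |

Table 1: Exact worst-case values for rewards in $[0,1]$.

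**Remark 3.1.** For the Mean-RMAD and the RCVaR, the price is unchanged if the initial policy must be uniform. Their entries in Table 1 are also unchanged if rewards must be deterministic, provided that $\gamma$ may approach $1$.

## 4. Mean-RMAD Optimization

### 4.1. Exact Suboptimality of Stationary Policies

Call $\pi$ *stationary for the objective* if the one-sided derivative of $\eta^\lambda$ at $d_\pi$ towards every point of $\mathcal D$ is nonpositive. Every local maximum on $\mathcal D$ has this property.

**Theorem 4.1 (Mean-RMAD Price).** *In every MDP, each policy that is stationary for the Mean-RMAD has gap at most $\Gamma(c)$. Moreover,*
$$\mathrm{Price}(\eta^\lambda)=N(\eta^\lambda)=\Gamma(c),\qquad \mathrm{Price}_0(\eta^\lambda)=\Gamma(-c),\qquad \mathrm{Drop}(\eta^\lambda)=c^2/27 .$$

As $\lambda\to0$, both prices are asymptotic to $16\lambda^2/27$, so local search captures the risk penalty to first order. At $\lambda=1/2$ they are far apart: $\Gamma(1)=1$, while $\Gamma(-1)=(5\sqrt5-11)/2<0.091$.

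### 4.2. How Far the Performance Difference Lemma Can Be Improved

The first bound in (3) need not be tangent to the objective. An algorithm based on it can therefore stop before reaching a stationary policy. The next result gives the exact cost.

**Theorem 4.2 (Limit of the Mean-RMAD Performance Difference Lemma).** *Consider the policies at which (3) certifies no improvement, meaning that $\min\{L_0,L_1\}\le0$ for every next policy. The supremum of their gaps over all MDPs is*
$$\max\Big\{\Gamma(c),\ \frac{c^2}{4(1+c)}\Big\}.$$
*This equals $\mathrm{Price}(\eta^\lambda)$ when $1/6\le\lambda\le1/2$. Its ratio to $\mathrm{Price}(\eta^\lambda)$ never exceeds $27/16$, and tends to $27/16$ as $\lambda\to0$.*

## 5. RCVaR Optimization

In the locomotion experiments of [B], training starts from the risk-neutral objective and lowers $\alpha$ gradually. The worst-case benefit of a risk-neutral start is exactly $\alpha$.

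**Theorem 5.1 (RCVaR Price).** *We have*
$$\mathrm{Price}(\eta^\alpha)=N(\eta^\alpha)=1,\qquad \mathrm{Price}_0(\eta^\alpha)=1-\alpha,\qquad \mathrm{Drop}(\eta^\alpha)=\frac{1-\alpha}{(1+\sqrt{1-\alpha})^2}.$$
*In the bandits that give the second value, the risk-neutral optimum is a strict local maximum at every level $\alpha'\in[\alpha,1)$. Hence no schedule of such levels lets safe steps leave it.*

## 6. Convergence Rates

### 6.1. Reward-based Expectiles

For an expectile, the transformed reward depends on the current policy only through the current value of the objective. This leads to the following exact natural policy gradient method.

**Algorithm 1** Natural policy gradient for a reward-based expectile

1. **Input:** $\kappa\in[1,\infty)$, step size $\xi>0$, number of iterations $K$. Let $\pi_0$ be uniform.
2. **for** $k=0,\dots,K-1$ **do**
3. $\quad$ Compute $y_k=e_\kappa(\nu_{\pi_k})$.
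4. $\quad$ Compute the action-value function $Q_k$ of $\pi_k$ for the reward $u_\kappa(R-y_k)$.
5. $\quad$ Set $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(\xi Q_k(s,a))$.
6. **end for**

**Theorem 6.1 (Monotonic and Global Convergence).** *In Algorithm 1 the expectile is nondecreasing, and*
$$\max_\pi e_\kappa(\nu_\pi)-e_\kappa(\nu_{\pi_K})\le\varepsilon_K:=\frac1K\Big(\frac{\log|\mathcal A|}{\xi}+\frac{\kappa}{1-\gamma}\Big).$$

**Corollary 6.1 (Expectiles as Surrogates).** *If $\kappa(\eta)<\infty$ and $\kappa=\kappa(\eta)$, the gap of $\pi_K$ for $\eta$ is at most $\mathrm{Price}(\eta)+\varepsilon_K$. If $\kappa=1+c$, its gap for the Mean-RMAD is at most $\Gamma(-c)+\varepsilon_K$.*

At $\lambda=1/2$, Algorithm 1 thus comes within $0.091$ of the optimal Mean-RMAD in every MDP. From the same uniform start, no algorithm that is safe for the Mean-RMAD can guarantee any bound below $1$.

### 6.2. An Exponential Lower Bound Without Traps

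In a bandit, let the *score* $G_k(a)$ be the expected transformed reward of arm $a$ at the policy $\pi_k$, as in [B].

- For the RCVaR, the transformed reward is $\rho-(\rho-R)_+/\alpha$, where $\rho$ is any maximizer of $g_{\nu_{\pi_k}}$.
- For the Mean-RMAD, it is $R-\lambda|R-J|+\lambda\psi R$, where $J$ and $\psi=\mathbb E\operatorname{sign}(R-J)$ are computed under $\nu_{\pi_k}$.

**Definition 6.1 (Multiplicative Method).** *A sequence of fully supported policies is* multiplicative with step bound $\Lambda$ *if there are numbers $\xi_k\ge0$ such that, whenever $D=G_k(a)-G_k(b)\ge0$,*
$$\xi_kD\ \le\ \log\frac{\pi_{k+1}(a)}{\pi_{k+1}(b)}-\log\frac{\pi_k(a)}{\pi_k(b)}\ \le\ 2\xi_kD\ \le\ 2\Lambda .$$

Natural policy gradient with a constant step $\xi$ is multiplicative. Its step bound is $\xi/\alpha$ for the RCVaR and $2\xi$ for the Mean-RMAD.

**Proposition 6.1 (RCVaR-TRPO Is Multiplicative).** *Consider a bandit with $\gamma\ge1/2$. Run the exact RCVaR-TRPO [B, Algorithm 3] over all policies from the uniform one, making no update if all advantages vanish. It is multiplicative with step bound $1/3$.*

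**Theorem 6.2 (Exponential Lower Bound).** *Let $n\ge4$ be even. For each of the measures $\eta^\alpha$ and $\eta^\lambda$ there is a bandit with at most $101n^2$ actions that has the following properties.*

1. *Every local maximum is global.*
2. *For every multiplicative method with step bound $\Lambda$ and uniform $\pi_0$, and every $k<2^{n/2}/\Lambda$, the gap of $\pi_k$ is at least $(1-\alpha)/48$ for the RCVaR, and at least $\lambda^3/(25n)$ for the Mean-RMAD.*

The theorem does not cover methods with unbounded changes of the log-probabilities, such as RCVaR-BCCA with an exact inner solver. It makes no claim about the sampled TRPO and PPO variants used in practice.

## 7. Related work

Monotone methods for per-step or steady-state risk were given by Bisi et al. (2020), Xia (2020) and Zhang et al. (2021) for the variance, by Xia et al. (2023) for the CVaR, and in [B]. Their general guarantees are local, and Appendix C of [B] shows that its two measures are not concave in the occupancy measure. Greenberg et al. (2022) describe plateaus of the return-based CVaR gradient, so the value $\mathrm{Price}(\eta^\alpha)=1$ alone is unsurprising. A global optimum of the per-step CVaR can be found by trying all thresholds (Khojaste et al., 2026), a procedure that does not use safe steps. Baier et al. (2024) study the mean absolute deviation of the total reward. We know of no earlier lower bound on safe improvement that covers all coherent measures, and of no sharp global guarantee for the Mean-RMAD.

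Among coherent measures, expectiles are characterized by level sets that are convex under mixing (Weber, 2006; Bellini and Bignozzi, 2015; Ziegel, 2016; Delbaen et al., 2016). That property forbids a mixture of equally good laws from being either better or worse, whereas only worse mixtures create traps. Theorem 3.1 needs only this one side, and it is quantitative. The device of mixing with a constant appears in Ziegel's proof, and Delbaen et al. (2016, Lemma 3.1) combine it with the concave order. Policy gradient methods for other expectile objectives are studied by Patel et al. (2026) and Luo and Delage (2026).

The proof of Theorem 6.1 adapts the analysis of Agarwal et al. (2021) and Xiao (2022) to a reward that moves as in the method of Dinkelbach (1967). Li et al. (2021) prove an exponential lower bound for plain softmax policy gradient with a risk-neutral objective, a setting in which the natural gradient is fast. In Theorem 6.2, each stage must undo the scores accumulated during all earlier stages. This mechanism comes from lower bounds for learning in potential games (Panageas et al., 2023; Anagnostides et al., 2026). Our contribution there is to realize it with one agent, one state and the two given risk measures.

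## 8. Conclusions

For law-invariant coherent measures of a bounded per-step reward, safe improvement is never better in the worst case than maximizing an expectile, and only expectiles avoid a loss. We computed the loss exactly for the Mean-RMAD and the RCVaR. For both, multiplicative methods can also be exponentially slow in the absence of traps. Reward-based expectiles with finite parameter combine coherence, monotonic improvement and a global $O(1/K)$ rate. All our results assume exact policy evaluation. The effect of sampling noise, and an exact formula for the price of an arbitrary coherent measure, remain open.

## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. Preprint, 2026.

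P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath. Coherent measures of risk. *Mathematical Finance*, 9, 1999.

C. Baier, J. Piribauer, and M. Starke. Risk-averse optimization of total rewards in Markovian models using deviation measures. arXiv:2407.06887, 2024.

N. Bäuerle and A. Müller. Stochastic orders and risk measures: Consistency and bounds. *Insurance: Mathematics and Economics*, 38, 2006.

F. Bellini and V. Bignozzi. On elicitable risk measures. *Quantitative Finance*, 15, 2015.

F. Bellini, B. Klar, A. Müller, and E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54, 2014.

L. Bisi, L. Sabbioni, E. Vittori, M. Papini, and M. Restelli. Risk-averse trust region optimization for reward-volatility reduction. In *IJCAI*, 2020.

M. Bonetti. *Algorithms for Reward-based Coherent Risk Measures in Risk-Averse Reinforcement Learning*. Master's thesis, Politecnico di Milano, 2022.

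M. Bonetti, L. Bisi, and M. Restelli. Risk-averse optimization of reward-based coherent risk measures. *Artificial Intelligence*, 316, 2023.

F. Delbaen, F. Bellini, V. Bignozzi, and J. F. Ziegel. Risk measures with the CxLS property. *Finance and Stochastics*, 20, 2016. Numbering as in arXiv:1411.0426.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13, 1967.

I. Greenberg, Y. Chow, M. Ghavamzadeh, and S. Mannor. Efficient risk-averse reinforcement learning. In *NeurIPS*, 2022.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

A. Khojaste, J. Pearce, D. Pucci de Farias, G. Pritchard, and G. Zakeri. Risk-averse Markov decision processes: Applications to electricity grid and reservoir management. arXiv:2601.02207, 2026.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. In *COLT*, 2021.

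Y. Luo and E. Delage. Actor-critic algorithm for dynamic expectile and CVaR. arXiv:2605.07857, 2026.

W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 55, 1987.

I. Panageas, N. Patris, S. Skoulakis, and V. Cevher. Exponential lower bounds for fictitious play in potential games. In *NeurIPS*, 2023.

S. R. Patel, S. Gupte, S. Pachal, L. A. Prashanth, and S. P. Bhat. Reinforcement learning with an expectile-based objective. arXiv:2602.09300, 2026.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, 16, 2006.

L. Xia. Risk-sensitive Markov decision processes with combined metrics of mean and variance. arXiv:2008.03707, 2020.

L. Xia, L. Zhang, and P. W. Glynn. Risk-sensitive Markov decision processes with long-run CVaR criterion. *Production and Operations Management*, 32, 2023.

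L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 23, 2022.

S. Zhang, B. Liu, and S. Whiteson. Mean-variance policy iteration for risk-averse reinforcement learning. In *AAAI*, 2021.

J. F. Ziegel. Coherence and elicitability. *Mathematical Finance*, 26, 2016.

## A. Proofs

### A.1. Proof of Proposition 3.1 (Certified Steps Are Safe)

On the segment from $d_\pi$ to $d_{\pi'}$, concavity gives $\eta\ge\ell\ge\eta_\pi$.

For the algorithms of [B], take $\ell$ to be the relevant right-hand side of (3). It is concave in $d_{\pi'}$ and equals $\eta_\pi$ at $d_\pi$. RCVaR-BCCA maximizes $\ell$. The two TRPO algorithms maximize a lower bound on $\ell$ that is tight at $\pi$ [B, Appendices G.8 and G.14]. In each case $\ell(d_{\pi'})\ge\eta_\pi$. ∎

### A.2. Proof of Theorem 3.1 (Price of Monotonic Improvement)

Write $\varphi(p)=\eta(\mathrm{Ber}(p))$. By the choice of $\kappa$ and by (1), $\varphi_\kappa(p)\le\varphi(p)\le p$. For fixed $p\in(0,1)$ put
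$$f_m(t)=\eta\big((1-t)\delta_m+t\,\mathrm{Ber}(p)\big).$$
If $X\sim\mathrm{Ber}(p)$ and $E$ is an independent event of probability $t$, then $f_m(t)-m=\eta(\mathbf 1_E(X-m))$.

**Lemma A.1.** *The function $(f_m(t)-m)/t$ is nondecreasing on $(0,1]$. If $\varphi_\kappa(p)<m\le p$, there is $t_0\in(0,1]$ such that $f_m<m$ on $(0,t_0]$.*

*Proof.* Let $E\subset E'$ be events of probabilities $t<t'$, jointly independent of $X$. Then
$$\mathbb E[\mathbf 1_E(X-m)\mid \mathbf 1_{E'},X]=\frac t{t'}\,\mathbf 1_{E'}(X-m).$$
The first claim follows from (1) and positive homogeneity.

For the second claim, let
$$\kappa'=\frac{p(1-m)}{(1-p)m}.$$
Then $\varphi_{\kappa'}(p)=m$, so $1\le\kappa'<\kappa$. By the minimality of $\kappa$, some finitely valued $Z$ has $\eta(Z)<e_{\kappa'}(Z)$. After a translation and a scaling, we may assume that
$$\eta(Z)<0=e_{\kappa'}(Z),\qquad -m\le Z\le1-m .$$
Since $Z$ is not constant, $\mathbb EZ_+=\kappa'\,\mathbb E(-Z)_+>0$.

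Round $Z$ at random and without bias, to $\{0,1-m\}$ when $Z\ge0$ and to $\{-m,0\}$ otherwise. The result $Z'$ satisfies $\mathbb E[Z'\mid Z]=Z$, so $\eta(Z')<0$ by (1). Moreover,
$$\frac{\mathbb P(Z'=1-m)}{\mathbb P(Z'=-m)}=\frac{\mathbb EZ_+/(1-m)}{\mathbb E(-Z)_+/m}=\frac p{1-p}.$$
Hence $m+Z'$ has law $(1-t_0)\delta_m+t_0\mathrm{Ber}(p)$, where $t_0=\mathbb P(Z'\ne0)>0$. Thus $f_m(t_0)<m$, and the first claim extends this to $(0,t_0]$. ∎

**Part 1.** Let $Y$ be nonconstant, with finitely many values in $[0,1]$, and let $y=e_\kappa(Y)$. The event $\{Y>y\}$ has a probability $p\in(0,1)$. Let $Y'$ be the conditional expectation of $Y$ given the indicator of this event, and let $y_0<y_1$ be its two values.

We have $e_\kappa(Y')=y$. For finite $\kappa$ this holds because $u_\kappa$ is linear on each side of zero, and for $\kappa=\infty$ it holds because $y_0=y$. By (1),
$$\eta(Y)-e_\kappa(Y)\le\eta(Y')-e_\kappa(Y')=(y_1-y_0)\big(\varphi(p)-\varphi_\kappa(p)\big)\le\varphi(p)-\varphi_\kappa(p).$$
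This proves the formula for $N(\eta)$.

If $N(\eta)=0$, the inequality is trivial. Otherwise take $p$ and $m$ with $\varphi_\kappa(p)<m<\varphi(p)$, and consider the bandit with arms $\delta_m$ and $\mathrm{Ber}(p)$. By Lemma A.1, no safe step leaves the constant arm. Its gap is at least $\varphi(p)-m$. Let $m\downarrow\varphi_\kappa(p)$ and take the supremum over $p$.

**Part 2.** If $\pi$ is $\varepsilon$-optimal for $e_\kappa$, then every $\pi'$ satisfies
$$\eta_{\pi'}\le e_\kappa(\nu_{\pi'})+N(\eta)\le e_\kappa(\nu_\pi)+\varepsilon+N(\eta)\le\eta_\pi+\varepsilon+N(\eta).$$

**Part 3.** For an expectile, the segment to any better policy is a safe step, so both prices vanish.

If $\eta$ is not an expectile, then $N(\eta)>0$ by translation and scaling. Since $\mathrm{Price}\ge\mathrm{Price}_0$, it remains to show that $\mathrm{Price}_0(\eta)>0$. Choose $p$ with $m:=\varphi(p)>\varphi_\kappa(p)$. Lemma A.1 gives $f_m(t_0)=m-\sigma$ with $\sigma>0$.

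For an independent event $E$ of probability $t_0$,
$$\mathbf 1_E(X-m)\ge\mathbf 1_E(X-p)=\mathbb E[X-p\mid\mathbf 1_E,\mathbf 1_EX].$$
Monotonicity and (1) give $-\sigma\ge m-p$. Hence $m':=m+\sigma/2<p$.

In the bandit with arms $\delta_{m'}$ and $\mathrm{Ber}(p)$, the risk-neutral optimum is $t=1$, and its value is $m$. Since $f_{m'}(t_0)\le f_m(t_0)+\sigma/2<m$, safe steps from it stay in $(t_0,1]$. On that interval, Lemma A.1 gives
$$f_{m'}(t)\le m'+t(m-m')\le m'-t_0\sigma/2 .$$
The constant arm has value $m'$, so $\mathrm{Price}_0(\eta)\ge t_0\sigma/2>0$. ∎

### A.3. Proof of Theorem 4.1 (Mean-RMAD Price)

We use the notation of (2), for laws on $[0,1]$. Let $X\sim\nu$, $q_-=\mathbb P(X<J)$ and $q_+=\mathbb P(X\le J)$. The right derivative of $t\mapsto\eta^\lambda((1-t)\nu+t\nu')$ at $0$ is $L_{q_+}$ if $\Delta>0$, and $L_{q_-}$ if $\Delta\le0$.

For every $q$, the gain $H=\eta^\lambda(\nu')-\eta^\lambda(\nu)$ satisfies
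$$H=L_q+cq\Delta-c\big(S_{\nu'}(J+\Delta)-S_{\nu'}(J)\big). \tag{4}$$
We also have $S_\nu(J)\le q_-J$ and $S_\nu(J)=\mathbb E(X-J)_+\le(1-q_-)(1-J)$. Averaging these with weights $1-q_-$ and $q_-$ gives
$$S_\nu(J)\le q_-(1-q_-). \tag{5}$$

**Lemma A.2.** *(a) If $\Delta>0$ and $L_q\le0$ for some $q\in[0,1]$, then $H\le\Gamma(c)$.*

*(b) If $\Delta\le0$ and $L_q\le0$, then*
$$H\le\frac{c^2(1-q)\,S_\nu(J)}{1+c(1-q)} .$$

*Proof.* (a) Since $\Gamma(1)=1$, we may assume that $c<1$. From $L_1\le L_q\le0$ we get $(1-c)\Delta\le cS_{\nu'}(J)$, and in particular $J>0$.

Put $x=S_{\nu'}(J)/J$. Convexity and $S_{\nu'}(0)=0$ give
$$x\le S_{\nu'}(1)=1-J-\Delta,\qquad S_{\nu'}(J+\Delta)-S_{\nu'}(J)\ge x\Delta .$$
By the first inequality, $(1-c)\Delta\le cxJ\le cx(1-x-\Delta)$, that is,
$$\Delta\le \frac{cx(1-x)}{1-c(1-x)}.$$
By the second inequality and (4) with $q=1$, $H\le c(1-x)\Delta$. Setting $p=1-x$ gives $H\le\Gamma(c)$.

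(b) Since $S_{\nu'}$ is 1-Lipschitz, (4) gives $H\le c(1-q)|\Delta|$. Since $\eta^\lambda(\nu')\le J+\Delta$, we also have $H\le cS_\nu(J)-|\Delta|$. Add $c(1-q)$ times the second inequality to the first. ∎

**Upper bounds.** Suppose that the derivative from $\nu$ towards $\nu'$ is nonpositive. If $\Delta>0$, then $H\le\Gamma(c)$ by (a). If $\Delta\le0$, then (b) and (5), with $p=1-q_-$, give $H\le\Gamma(-c)\le\Gamma(c)$. This proves the claim about stationary policies.

Now follow the segment from any initial occupancy measure to an optimal one. The objective is continuous, and its right derivative is positive while the gap exceeds $\Gamma(c)$. It therefore increases until the gap is at most $\Gamma(c)$, and this part of the segment is a safe step. Hence $\mathrm{Price}\le\Gamma(c)$.

If the initial policy maximizes the mean, then $\Delta\le0$ at every point of the segment. The same argument gives $\mathrm{Price}_0\le\Gamma(-c)$.

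**Lower bound on the price.** We first show that $\kappa(\eta^\lambda)=1/(1-c)$. Here $\varphi(p)=p-cp(1-p)$. As $p\to0$, $\varphi(p)/p\to1-c$ and $\varphi_\kappa(p)/p\to1/\kappa$. So $\kappa(\eta^\lambda)\ge1/(1-c)$, which settles the case $c=1$.

For $c<1$, the expectile $y=e_{1/(1-c)}(X)\le J$ satisfies
$$J-y=c\,\mathbb E(X-y)_+\ge c\,\mathbb E(X-J)_+,$$
so $y\le\eta^\lambda(X)$. Theorem 3.1 now gives, for every $c\le1$,
$$\mathrm{Price}(\eta^\lambda)\ge N(\eta^\lambda)=\sup_{0<p<1}\Big(p-cp(1-p)-\frac{(1-c)p}{1-cp}\Big)=\Gamma(c).$$

**Lower bound after a warm start.** Take the arms $\nu=\mathrm{Ber}(p)$ and $\nu'=\delta_{p-r}$ with $0<r\le p$. The first is the risk-neutral optimum, and
$$L_{q_-}=cp(1-p)-(1+cp)r,\qquad H=cp(1-p)-r .$$
If $r>cp(1-p)/(1+cp)$, the first arm is a strict local maximum. As $r$ decreases to this value, $H$ tends to $c^2p^2(1-p)/(1+cp)$. Hence $\mathrm{Price}_0\ge\Gamma(-c)$.

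**Drop.** For any measure,
$$\mathrm{Drop}(\eta)=\sup_{\nu,\nu',t}\Big(\min\{\eta(\nu),\eta(\nu')\}-\eta\big((1-t)\nu+t\nu'\big)\Big), \tag{6}$$
where the laws are on $[0,1]$. Segments in $\mathcal D$ give the upper bound, and two-armed bandits give the lower bound.

For $\eta^\lambda$, continuity lets us shorten the segment until $\eta^\lambda(\nu)=\eta^\lambda(\nu')$. By symmetry, assume that $\Delta\ge0$. Write $J'=J+\Delta$ and $J_t=J+t\Delta$. The expression in (6) equals
$$c(1-t)\big(S_\nu(J_t)-S_\nu(J)\big)-ct\big(S_{\nu'}(J')-S_{\nu'}(J_t)\big).$$
It vanishes if $\Delta=0$. Otherwise put $x=S_{\nu'}(J')/J'\le1-J'$. By the Lipschitz property and convexity, the expression is at most $ct(1-t)(1-x)\Delta$.

Equality of the two values gives $\Delta\le cS_{\nu'}(J')\le cx(1-x)$. The expression is thus at most $c^2x(1-x)^2/4\le c^2/27$. All these inequalities are equalities for $\nu'=\mathrm{Ber}(2/3)$, $\nu=\delta_{\eta^\lambda(\nu')}$ and $t=1/2$. ∎

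### A.4. Proof of Theorem 4.2 (Limit of the Mean-RMAD Performance Difference Lemma)

Let $\nu'$ be optimal. If $\Delta>0$, then $L_1=\min\{L_0,L_1\}\le0$, and Lemma A.2(a) gives $H\le\Gamma(c)$. If $\Delta\le0$, then $L_0\le0$, and Lemma A.2(b) with (5) gives $H\le c^2/(4(1+c))$.

The traps of Theorem 3.1 admit no safe step, hence no certified improvement, and their gaps approach $\Gamma(c)$. For the other term, take the arms $\nu=\mathrm{Ber}(1/2)$ and $\delta_{1/2-r}$ with $r=c/(4(1+c))$. Then $L_0=0$ towards every mixture, while the second arm gains $c/4-r=c^2/(4(1+c))$.

Choosing $p=2/3$ gives $\Gamma(c)\ge4c^2/(27-18c)$. This bounds the ratio by $27/16$. For $c\ge1/3$, it also gives
$$\frac{\Gamma(c)}{c^2}\ge\frac4{21}>\frac3{16}\ge\frac1{4(1+c)}.$$
The limit of the ratio follows from $\Gamma(c)/c^2\to4/27$ as $c\to0$. ∎

### A.5. Proof of Theorem 5.1 (RCVaR Price)

**Price.** We have $\varphi(p)=(1-(1-p)/\alpha)_+$. This vanishes at $p=1-\alpha$, so $\kappa(\eta^\alpha)=\infty$ and $N(\eta^\alpha)=\sup_{p<1}\varphi(p)=1$. No gap exceeds $1$, so Theorem 3.1 gives $\mathrm{Price}=1$.

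**Warm start.** Every law on $[0,1]$ satisfies
$$J(\nu)\le\alpha\,\eta^\alpha(\nu)+1-\alpha\le\eta^\alpha(\nu)+1-\alpha.$$
Since $\eta^\alpha\le J$, a risk-neutral optimum has gap at most $1-\alpha$.

Conversely, take the arms $\mathrm{Ber}(1-\alpha+\alpha\varepsilon)$ and $\delta_{1-\alpha}$ for a small $\varepsilon>0$. Their values are $\varepsilon$ and $1-\alpha$, and the first has the larger mean.

Give the second arm a small weight. The mass below $1$ is then still less than $\alpha$. At every level $\alpha'\in[\alpha,1)$, the optimal threshold is therefore $1$ and the objective is $1-(1-J)/\alpha'$. This strictly decreases with the weight of the second arm. So the first arm is a strict local maximum, with gap at least $1-\alpha-\varepsilon$ at level $\alpha$.

**Drop.** In (6), let $m$ be the smaller of the two values. Let $\rho,\rho'\in[0,1]$ maximize $g_\nu$ and $g_{\nu'}$. If $\rho=\rho'$, every mixture has value at least $m$.

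Otherwise assume by symmetry that $\rho<\rho'$, and put $y=\rho/\rho'$. Then $m\le\rho\le y$ and $\rho'-\rho\le1-y$. Define
$$U=y(1-y),\qquad W=(1-y)(1-\alpha)/\alpha .$$
Concavity and $g_{\nu'}(0)=0$ give $g_{\nu'}(\rho)\ge ym\ge m-U$. The slopes of $g_\nu$ are at least $-(1-\alpha)/\alpha$, so $g_\nu(\rho')\ge m-W$.

Evaluating the mixture at $\rho$ and at $\rho'$ bounds the expression in (6) by
$$\min\{tU,(1-t)W\}\le\frac{UW}{U+W}=(1-\alpha)\Big(\frac{1-\alpha}{y}+\frac1{1-y}\Big)^{-1}\le\frac{1-\alpha}{(1+\sqrt{1-\alpha})^2}.$$
The middle terms are $0$ when $y=0$, and the last step is the Cauchy–Schwarz inequality.

For equality, take
$$y=\frac{\sqrt{1-\alpha}}{1+\sqrt{1-\alpha}},\qquad \nu=\delta_y,\qquad \nu'=\mathrm{Ber}(1-\alpha+\alpha y).$$
Both laws have value $y$. Their mixture has an optimal threshold in $\{y,1\}$, so its value is $y-\min\{tU,(1-t)W\}$. Choose $t=W/(U+W)$. ∎

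### A.6. Proof of Remark 3.1

Both measures are continuous along mixtures. In the trap of Theorem 3.1, every small $t>0$ therefore has $f_m(t)>f_m(t_0)$. Safe steps from such a $t$ stay in $[0,t_0)$, where $f_m\le m$. With enough copies of the constant arm, the uniform policy gives the Bernoulli arm such a weight $t$.

All the lower bounds in Table 1 use two arms $\nu,\nu'$ and start from $\nu$. To make the rewards deterministic, take the reward values as states, with $R(s,a)=s$ and $\mu=\nu$. Let the two actions draw the next state from $\nu$ and from $\nu'$. The attainable reward laws are $(1-t)\nu+t\nu'$ with $0\le t\le\gamma$, where $t$ is continuous on $\mathcal D$. Letting $\gamma\to1$ recovers the same constants. ∎

### A.7. Proofs of Theorem 6.1 (Monotonic and Global Convergence) and Corollary 6.1

Let $V^\pi_y$ be the value function for the reward $u_\kappa(R-y)$, and put $F(\pi,y)=(1-\gamma)\mathbb E_{s\sim\mu}V_y^\pi(s)$. As a function of $y$, $F$ has slopes in $[-\kappa,-1]$ and vanishes at $e_\kappa(\nu_\pi)$. We write $y_k=e_\kappa(\nu_{\pi_k})$ also for $k=K$.

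At each state, the update satisfies, for every action distribution $\pi$,
$$\xi\langle Q_k,\pi-\pi_{k+1}\rangle=\mathrm{KL}(\pi\|\pi_k)-\mathrm{KL}(\pi\|\pi_{k+1})-\mathrm{KL}(\pi_{k+1}\|\pi_k). \tag{7}$$
Taking $\pi=\pi_k$ shows that
$$I_k(s):=\langle Q_k(s,\cdot),\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)\rangle\ge0.$$
The performance difference identity of Kakade and Langford (2002) gives
$$V^{\pi_{k+1}}_{y_k}(s)-V^{\pi_k}_{y_k}(s)=\mathbb E_{\pi_{k+1}}\Big[\sum_t\gamma^tI_k(s_t)\,\Big|\,s_0=s\Big]\ge I_k(s).$$
Hence $F(\pi_{k+1},y_k)\ge0$, and so $y_{k+1}\ge y_k$.

Since $u_\kappa$ is $\kappa$-Lipschitz,
$$V^{\pi_{k+1}}_{y_k}\le V^{\pi_{k+1}}_{y_{k+1}}+\frac{\kappa(y_{k+1}-y_k)}{1-\gamma}.$$
We sum over $k$ and use $-\kappa y\le u_\kappa(R-y)\le1-y$ to obtain
$$\sum_{k<K}I_k(s)\le\frac{(1-y_K)+\kappa y_0+\kappa(y_K-y_0)}{1-\gamma}\le\frac\kappa{1-\gamma}.$$

Let $\pi^*$ be optimal, with expectile $y^*$. The slope bound, the same identity and (7) give
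$$y^*-y_k\le F(\pi^*,y_k)-F(\pi_k,y_k)=\mathbb E_{s\sim d_{\pi^*}}\langle Q_k,\pi^*-\pi_k\rangle\le\mathbb E_{s\sim d_{\pi^*}}\Big[I_k+\frac{\mathrm{KL}(\pi^*\|\pi_k)-\mathrm{KL}(\pi^*\|\pi_{k+1})}{\xi}\Big].$$
Sum over $k<K$, and use $y_k\le y_K$ and $\mathrm{KL}(\pi^*\|\pi_0)\le\log|\mathcal A|$. This proves the theorem.

The first claim of the corollary follows from parts 1 and 2 of Theorem 3.1. For the second, let $y=e_{1+c}(\nu)$, so that $y=J-cS_\nu(y)\le J$. The difference $H=y-\eta^\lambda(\nu)$ satisfies
$$0\le H=c\big(S_\nu(J)-S_\nu(y)\big)\le cq_-(J-y),\qquad H=cS_\nu(J)-(J-y).$$
Eliminating $J-y$ and using (5) gives
$$H\le \frac{c^2q_-^2(1-q_-)}{1+cq_-}\le\Gamma(-c).$$
Thus $\eta^\lambda\le e_{1+c}\le\eta^\lambda+\Gamma(-c)$, and the claim follows from the theorem. ∎

### A.8. Proof of Proposition 6.1 (RCVaR-TRPO Is Multiplicative)

In a bandit, the advantage is $A(a)=G_k(a)-\langle\pi_k,G_k\rangle$. Put $\epsilon=\max_a|A(a)|$ and $C=4\gamma\epsilon/(1-\gamma)\ge4\epsilon$. The case $\epsilon=0$ is trivial.

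Otherwise the algorithm maximizes $\langle\pi,A\rangle-C\,\mathrm{KL}(\pi_k\|\pi)$. The maximizer is fully supported, and for a multiplier $\omega$ it satisfies
$$\frac{\pi_{k+1}(a)}{\pi_k(a)}=\frac{C}{\omega-A(a)} .$$
Summing $\pi_{k+1}(a)(\omega-A(a))=C\pi_k(a)$ over $a$ gives $\omega=C+\langle\pi_{k+1},A\rangle$. The optimal value is nonnegative, so $0\le\langle\pi_{k+1},A\rangle\le\epsilon$. All the denominators therefore lie in $[3C/4,3C/2]$.

By the mean value theorem, the change of the log-ratio lies between $2D/(3C)$ and $4D/(3C)$. Take $\xi_k=2/(3C)$. Since $D\le2\epsilon$, we have $\xi_kD\le1/3$. ∎

### A.9. Proof of Theorem 6.2 (Exponential Lower Bound)

Both bandits have arms of types $1,\dots,n$, with $100n^2$ copies of type 1 and one copy of every other type. Copies have equal scores, so they keep equal probabilities. Let $w_k(j)$ be the probability of one arm of type $j$ under $\pi_k$. For $1\le i<n$, consider the condition
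$$\sum_{j>i}(j-i)\,w_k(j)<\frac1{10}. \tag{$C_i$}$$

**Lemma A.3.** *Suppose that for some $\theta>0$, each condition $(C_i)$ implies*
$$G_k(i+1)-G_k(i)\le\theta,\qquad G_k(j+1)-G_k(j)\le-4\theta\quad(i<j<n). \tag{8}$$
*Then $(C_{n/2})$ holds for all $k<2^{n/2}/\Lambda$.*

*Proof.* Let $k_i$ be the first iteration at which $(C_i)$ fails, and put $T_i=\sum_{k<k_i}\xi_k$. Since $(C_i)$ implies $(C_{i+1})$, the $k_i$ are nondecreasing. We may assume that $k_{n/2}$ is finite.

Put $T_0=0$. At iteration $k_i$, with $i\le n/2$, Definition 6.1 and (8) give
$$\frac{w(i+1)}{w(i)}\le e^{-4\theta T_{i-1}+2\theta(T_i-T_{i-1})},\qquad\frac{w(j+1)}{w(j)}\le e^{-4\theta T_i}\quad(i<j<n).$$

For $i=1$, every $j>1$ therefore has $w(j)\le e^{2\theta T_1}/(100n^2)$. Since $\sum_j(j-1)\le n^2/2$, the failure of $(C_1)$ forces $e^{2\theta T_1}\ge20$. In particular $\theta T_1\ge1$.

For $i\ge2$ we then have $e^{-4\theta T_i}\le1/400$. The failure of $(C_i)$ gives
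$$\frac1{10}\le w(i+1)\sum_{l\ge1}l\,400^{1-l}\le2\,e^{2\theta T_i-6\theta T_{i-1}} .$$
Hence $e^{2\theta T_i-6\theta T_{i-1}}\ge1/20\ge e^{-2\theta T_{i-1}}$, that is, $T_i\ge2T_{i-1}$. It follows that $\theta T_{n/2}\ge2^{n/2-1}$.

For $k<k_{n/2}$, (8) with $j=n-1$ and the step bound give $4\theta\xi_k\le\Lambda$. Therefore $k_{n/2}\ge2^{n/2+1}/\Lambda$. ∎

**The RCVaR bandit.** Put
$$\theta=\frac{1-\alpha}{36n},\qquad \sigma=2n\theta,\qquad \rho_j=\frac{n+j}{2n},\qquad b_j=\sigma\Big(2+\frac{16n}{n+j-1}\Big).$$
For $1\le j\le n$ we have $\sigma<b_j\le1-\alpha$, and for $j<n$ we have $b_j-b_{j+1}\ge8\theta$.

Type $j$ pays $0,\ \rho_{j-1},\ \rho_j$ with probabilities
$$\alpha(1-b_j),\qquad \alpha(b_j-\sigma),\qquad 1-\alpha+\alpha\sigma.$$
Its function $g_j$ vanishes at $0$. It has slope $b_j$ on $[0,\rho_{j-1}]$, slope $\sigma$ on $[\rho_{j-1},\rho_j]$, and slope $-(1-\alpha)/\alpha$ afterwards. Thus
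$$g_j(\rho_{j-1})=\theta(18n+2j-2),\qquad \max g_j=g_j(\rho_j)=\theta(18n+2j-1). \tag{9}$$

*Local maxima.* For any policy $\pi$, the function $g_{\nu_\pi}$ has a maximizer of the form $\rho_i$ with $0\le i\le n$.

Suppose that $i<n$. By (9) and the strict decrease of the $b_j$, type $i+1$ is the only type that maximizes $g_j(\rho_i)$. The policy is not concentrated on this type, because $\rho_i$ does not maximize $g_{i+1}$. Moving towards type $i+1$ strictly increases $g_{\nu_\pi}(\rho_i)$, and hence the RCVaR.

If $i=n$, moving towards type $n$ strictly increases the RCVaR unless $\pi$ is already concentrated there. So type $n$ is the only local maximum, and its value is $\theta(20n-1)$.

*Scores.* Under $(C_i)$, the types above $i$ have total mass less than $1/10$. To the right of $\rho_i$, the slope of $g_{\nu_{\pi_k}}$ is then at most
$$\frac{1-\alpha}{10}-\frac{9(1-\alpha)}{10\alpha}<0.$$
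To the left of $1/2$ it is positive. Every maximizer $\rho$ therefore lies in $[1/2,\rho_i]$.

For $i<j<n$, we get $g_{j+1}(\rho)-g_j(\rho)=(b_{j+1}-b_j)\rho\le-4\theta$. The difference $g_{i+1}-g_i$ is nonpositive on $[0,\rho_{i-1}]$, is affine on $[\rho_{i-1},\rho_i]$, and equals $\theta$ at $\rho_i$. This proves (8).

*Gap.* On $[0,\rho_{n/2}]$, every $g_j$ is at most $19n\theta$. Under $(C_{n/2})$, the gap is thus at least $(n-1)\theta\ge(1-\alpha)/48$.

**The Mean-RMAD bandit.** Put
$$h=\frac c{10n},\qquad r_j=\frac18-\frac{jh}c+h^2\Big(\frac{6j}5-j^2\Big).$$
Then $jh\le1/10$ and $0<r_j\le1/8$. Type $j$ pays $0,\ \frac13,\ \frac23,\ 1$ with probabilities
$$\tfrac12-jh-3r_j,\qquad3r_j,\qquad3r_j,\qquad\tfrac12+jh-3r_j .$$

Let $z$ and $v$ be the mean and the variance of the type under $\pi$. The mean reward is $J=\frac12+zh\in(\frac13,\frac23)$, and $\mathbb P(R<J)=\frac12-zh$. Hence $S_{\nu_\pi}(J)=\frac14-z^2h^2-\mathbb E_\pi r_j$, and
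$$\eta^\lambda_\pi=\frac12-\frac c8+ch^2\Big(\frac{6z}5-v\Big). \tag{10}$$

Up to an additive constant, the transformed reward is $(1-c\,\mathbb P(R<J))R-c(J-R)_+$. Its expectation for type $j$ is $ch^2(\frac65j-j^2+2zj)$ plus a term that does not depend on $j$. These are also the partial derivatives of (10), and
$$G(j+1)-G(j)=ch^2\Big(\frac15+2(z-j)\Big). \tag{11}$$

*Local maxima.* If $z<n$, the policy gives positive mass to some type $j\le z$. By (11), moving mass from $j$ to $j+1$ has a positive derivative. So type $n$ is the only local maximum.

*Scores and gap.* Condition $(C_i)$ gives $z<i+1/10$. Then (11) implies (8) with $\theta=2ch^2/5$. Under $(C_{n/2})$, (10) shows that the gap is at least
$$\frac65\,ch^2\Big(\frac n2-\frac1{10}\Big)\ge\frac{ch^2n}2=\frac{\lambda^3}{25n}.$$

Lemma A.3 completes the proof for both measures. ∎
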